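# Quantile Averages of Ensemble Forecasts Can Be Learned with Bounded CRPS Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble forecasts can be blended by averaging their distribution functions or their quantiles. For the first rule, regret in the continuous ranked probability score (CRPS) against the best fixed weights grows like $\ln T$ over $T$ rounds. We show that for the second rule it stays bounded. With $N$ experts issuing $M$-member ensembles in $[a,b]$, the minimax regret over long horizons is of order $(b-a)N\ln(1+M/\sqrt N)$, uniformly in $N$ and $M$. For fixed $N$ it is asymptotic to $\frac{(b-a)(N-1)}4\ln\min\{T,M^2\}$. Adding a bounded shift and scale correction to the comparator does not change the long-horizon order. We also give an algorithm with bounded expected regret that solves two linear programs per round. The main tool is a bound, free of $T$ and of logarithmic factors, for a martingale process on the simplex with an absolute-value offset.

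## 1 Introduction & Context

Weather models issue forecasts as finite ensembles, and a user with several models has to blend them. There are two standard rules (Lichtendahl et al., 2013). A *mixture* averages distribution functions. A *quantile average*, or Vincentization, averages the sorted members rank by rank.

Online guarantees have mostly concerned mixtures. V'yugin & Trunov (2021) bound the CRPS regret against the best of $N$ experts by $\frac{b-a}2\ln N$. Against the best mixture, Dhanuka et al. (2026) and Anonymous (2026) obtain $\frac{(b-a)(N-1)}2\ln T+O(1)$. The latter paper halves the constant when the best mixture is interior.

However, the best-performing method of Anonymous (2026) takes a quantile average and then shifts and rescales it. That layer comes without the logarithmic guarantee. For quantile averages, gradient methods give regret of order about $\sqrt{T\ln N}$ (Cesa-Bianchi & Lugosi, 2006; Berrisch & Ziel, 2021). Aggregating a fine grid of weights gives order $N\ln T$.

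We ask what it costs to compete with the class this layer uses, given that the experts are finite ensembles. The answer is that *the cost is bounded in $T$, and the ensemble size takes the place of the horizon*. We find its order for all $N$ and $M$, and its leading constant for fixed $N$.

Section 2 sets up the problem and states Theorem 1, our main result. Section 3 interprets the results and Section 4 concludes. The proofs are in the appendix.

## 2 Problem Formulation & Theoretical Results

**Forecasts and observations.** In round $t\in[T]$, each of $N\ge2$ experts reports $M$ sorted members in $[a,b]$. Let $q_{t,m}\in[a,b]^N$ list their $m$th members. The learner then issues any CDF $\hat F_t$ on $[a,b]$ and observes $y_t\in[a,b]$. The data are arbitrary.

Let $\Theta$ be the probability simplex in $\mathbb R^N$. The quantile average with weights $w\in\Theta$ has CDF

$$V_t^w(z)=\frac1M\sum_{m=1}^M\mathbf 1\{\langle w,q_{t,m}\rangle\le z\}.$$

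We write $M=\infty$ when the experts may report arbitrary quantile functions, averaged level by level.

**Loss.** Forecasts are scored by $\mathrm{CRPS}(F,y)=\int_{\mathbb R}(F(z)-\mathbf 1\{z\ge y\})^2dz$. Put

$$L_t(w)=\sum_{s\le t}\mathrm{CRPS}(V_s^w,y_s),\qquad \mathrm{Reg}_T=\sum_{t\le T}\mathrm{CRPS}(\hat F_t,y_t)-\min_{w\in\Theta}L_T(w).$$

The minimax regret $\mathcal R_T(N,M)$ is the infimum, over measurable strategies, of the worst-case value of $\mathrm{Reg}_T$. It is nondecreasing in $T$, because one can append rounds in which all members equal the observation.

**Theorem 1 (Minimax regret).** *There are universal constants $c,C>0$ with the following property. Let $N\ge2$, $1\le M\le\infty$ and $T\ge N^2$, and put $K=\min\{M,\sqrt{T/N}\}$. Then*

$$cN\ln\Big(1+\frac K{\sqrt N}\Big)\le\frac{\mathcal R_T(N,M)}{b-a}\le\frac{N-1}2\ln\Big(1+\frac K{\sqrt N}\Big)+C\min\{N,K\sqrt N\}.\tag{1}$$

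*Moreover, for fixed $N$, as $\min\{T,M\}\to\infty$,*

$$\mathcal R_T(N,M)=(1+o(1))\,\frac{(b-a)(N-1)}4\,\ln\min\{T,M^2\}.\tag{2}$$

The two sides of (1) have the same order, since $\min\{1,x\}\le\log_2(1+x)$. Hence, for finite $M$,

$$\sup_T\mathcal R_T(N,M)\asymp(b-a)\,N\ln\big(1+M/\sqrt N\big).$$

We next add the affine correction of Anonymous (2026). Let $\mathrm{med}_t\in[a,b]^N$ list the experts' medians. The corrected ensemble has members

$$(1-\kappa)\langle w,\mathrm{med}_t\rangle+\kappa\langle w,q_{t,m}\rangle+\beta,\qquad m\in[M].\tag{3}$$

**Corollary 2 (Shift and scale).** *Let $S\ge1$ and $M<\infty$. For every $T$, the minimax regret against all forecasts (3) with fixed $w\in\Theta$, $\kappa\in[0,S]$ and $|\beta|\le b-a$ is at most*

$$(b-a)\Big[\frac{N+1}2\ln\Big(1+\frac M{\sqrt N}\Big)+CS\min\{N,M\sqrt N\}\Big].$$

These upper bounds come from minimax duality and do not give a practical method. The following algorithm is efficient, at the price of a larger bound.

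---

**Algorithm 1** Two perturbed quantile averages

**Require:** $N$, $M<\infty$, and $a<b$.

1. Draw $G^1,G^2\in\mathbb R^N$ independently, with density proportional to $\exp\big(-\|g\|_\infty/(33M(b-a))\big)$.
2. **For** $t=1,2,\dots$:
   - For $i=1,2$, compute $w_t^i\in\arg\min_{w\in\Theta}\{L_{t-1}(w)-\langle G^i,w\rangle\}$.
   - Receive the ensembles and **output** $\hat F_t=\frac12\big(V_t^{w_t^1}+V_t^{w_t^2}\big)$.
   - Receive $y_t$.

---

By (5) below, each minimization is a linear program with $O(N+tM)$ variables and constraints. The output is an ensemble with $2M$ members.

**Theorem 3 (Efficient bounded regret).** *For every $T$ and every fixed sequence of ensembles and observations, Algorithm 1 satisfies $\mathbb E\,\mathrm{Reg}_T\le33(b-a)MN$.*

Appendix A proves Theorem 1 and Corollary 2, and Appendix B proves Theorem 3.

## 3 Discussion of the Results

**Why the horizon disappears.** Pooling two forecasts earns a reward for their disagreement:

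$$\mathrm{CRPS}\big(\tfrac{F+F'}2,y\big)=\tfrac12\mathrm{CRPS}(F,y)+\tfrac12\mathrm{CRPS}(F',y)-\tfrac14\int(F-F')^2.\tag{4}$$

For two mixtures, the reward is quadratic in the difference of the weights. For two $M$-member ensembles, $F-F'$ takes values in $\frac1M\mathbb Z$, so $\int(F-F')^2\ge\frac1M\int|F-F'|$. The reward is then of first order in the displacement of the members. At fine scales it pays for the learner's uncertainty about the weights.

**The contrast with mixtures.** Take two constant point forecasts at $0$ and $1$, and Bernoulli observations with a uniformly distributed mean. In round $t$, any learner loses at least $1/(6(t+1))$ more in expectation than the true mixture. Regret against mixtures is therefore unbounded already for $M=1$. Against weighted averages of $N$ point forecasts, Theorem 1 gives order $(b-a)\sqrt N$.

**One quantile average is not enough.** Take the same experts and fair coin observations. A single quantile average, even after the correction (3), is a point forecast and loses at least $1/2$ per round in expectation. The better expert loses $T/2-\Omega(\sqrt T)$ in expectation. So a learner confined to the class has regret $\Omega(\sqrt T)$. By Theorem 3, pooling two forecasts from the class removes this growth.

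## 4 Conclusion

Competing with the best quantile average of finite ensembles has a bounded total cost, even with a shift and scale correction. This compares how hard the two classes are to learn. It does not say which class forecasts better, since neither contains the other.

We score the empirical CDF exactly, rather than by the fair estimator, and we assume that every expert reports in every round. We have not determined the rate for all $T<N^2$. We also do not know whether the order in (1) can be attained in polynomial time.

## AI use statement

This paper and its proofs were produced by an AI system. No numerical experiments were run.

## References

- J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.
- J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, A. Tewari. Online learning via the differential privacy lens. *NeurIPS*, 2019.
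- Anonymous. Learning observation-guided probabilistic forecast mixtures with online regret guarantees. Under review for ICLR 2027, 2026.
- A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- J. Berrisch, F. Ziel. CRPS learning. arXiv:2102.00968, 2021.
- C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- C. Daskalakis, N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. arXiv:2111.08911, 2021.
- S. Dhanuka et al. AdaWeather: adaptively mixing probabilistic weather forecasts with logarithmic regret. arXiv:2606.02663, 2026.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
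- T. Gneiting, R. Ranjan. Comparing density forecasts using threshold- and quantile-weighted scoring rules. *JBES*, 2011.
- M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. A regret-variance trade-off in online learning. arXiv:2206.02656, 2022.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, 1999.
- K. Lichtendahl, Y. Grushka-Cockayne, R. Winkler. Is it better to average probabilities or quantiles? *Management Science*, 2013.
- A. Liu, R. Paes Leme, J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.
- G. Neu, N. Zhivotovskiy. Fast rates for online prediction with abstention. *COLT*, 2020.
- R. Paes Leme, C. Podimata, J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.
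- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- A. Rakhlin, K. Sridharan. Online nonparametric regression. *COLT*, 2014.
- J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 1985.
- A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. *ALT*, 2020.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
- V. V'yugin, V. Trunov. Online aggregation of probability forecasts with confidence. arXiv:2109.14309, 2021.
- N. Zhivotovskiy, S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. *Theoretical Computer Science*, 2018.

# Appendix

## A Proof of Theorem 1

We first review the earlier ideas used in the proof. We then derive the theorem from four auxiliary results, and finally prove those results.

### A.1 Literature Review and Motivation

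Reducing regret to an offset process by duality follows Abernethy et al. (2009) and Rakhlin & Sridharan (2014). In the latter work the offset is quadratic and comes from curvature of the loss. Zhivotovskiy & Hanneke (2018) use offsets for binary classes. Neu & Zhivotovskiy (2020) and van der Hoeven et al. (2022) exploit rewards for disagreement. Our comparator's loss is piecewise linear in $w$, and the reward (4) produces an absolute-value offset.

Horizon-free bounds for absolute loss are known when some comparator fits the data exactly (Liu et al., 2021; Daskalakis & Golowich, 2021). Our counting argument borrows two devices from contextual search: inflating the parameter set at each scale (Liu et al., 2021), and updating a log-concave density (Paes Leme et al., 2022). We apply them with no assumption on the comparator's loss.

Counting alone would lose a logarithmic factor. We remove it using Maurey's sampling (Pisier, 1981) and chained mutual information (Asadi et al., 2018). The lower bounds are Bayesian, as in Vovk (2001).

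Rescale so that $[a,b]=[0,1]$. The letters $c,C$ denote universal constants that may change between lines, and $\|\cdot\|$ is the $L^2(\mathbb R)$ norm. We identify a law with its CDF.

Let $\ell_\tau(z,y)=(\mathbf 1\{y\le z\}-\tau)(z-y)$ and $\tau_m=(m-\frac12)/M$. Recall that $\mathrm{CRPS}(F,y)=2\int_0^1\ell_\tau(F^{-1}(\tau),y)\,d\tau$ (Gneiting & Ranjan, 2011). For a sorted ensemble $z_1,\dots,z_M$ this becomes

$$\mathrm{CRPS}(F,y)=\frac2M\sum_m\ell_{\tau_m}(z_m,y).\tag{5}$$

If $Y\sim P$, expanding the square gives

$$\mathbb E\,\mathrm{CRPS}(F,Y)=H(P)+\|F-P\|^2,\qquad H(P)=\int P(1-P).\tag{6}$$

We also use three published results.

- **(F1)** Given $n$ forecasters on $[0,1]$, there is a strategy whose cumulative CRPS exceeds that of the best one by at most $\frac12\ln n$ (V'yugin & Trunov, 2021, Theorem 3).
- **(F2)** There is a universal $c_0\ge2$ such that every real log-concave variable $R$ with $\mu=\mathbb E|R|>0$ satisfies $\mathbb Ee^{|R|/(c_0\mu)}\le2$ and $\mathbb P(|R|\le u\mu)\le c_0u$ for all $u>0$. Affine images of log-concave laws are log-concave (Borell, 1974; Latała, 1999).
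- **(F3)** Let $\theta$ have density $r^{-1}\cos^2(\pi\theta/2r)$ on $[-r,r]$. Consider densities on a bounded interval with a bounded continuous $\theta$-derivative and Fisher information at most $\mathcal I$. Every estimator of $\theta$ from $i$ independent observations has mean squared error at least $(i\mathcal I+\pi^2/r^2)^{-1}$. This is the van Trees inequality (Gill & Levit, 1995).

### A.2 Auxiliary results, and proof of Theorem 1

The first result contains the main work.

**Theorem 4 (Absolute-value offset).** *Let $(\mathcal F_t)_{t=0}^T$ be a filtration of finite $\sigma$-algebras with $\mathcal F_0$ trivial, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $\xi_t\in[-1,1]$ and $\zeta_t\in[0,1]$ be $\mathcal F_t$-measurable, with $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\zeta_t=\gamma>0$. Let $f_t$ be an $\mathcal F_{t-1}$-measurable affine function on $\Theta$ with $\max f_t-\min f_t\le1$. Then*

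$$\mathbb E\max_{w\in\Theta}\sum_{t=1}^T\big(\xi_tf_t(w)-\zeta_t|f_t(w)|\big)\le\frac{C\sqrt N}\gamma .$$

For example, take random signs $\xi_t$, constant $\zeta_t=\gamma$, and predictable $x_t\in[-1,1]^N$. View the $\ell_1$ ball as the image of a simplex with $2N$ vertices. Duality then gives

$$\mathbb E\min_{\delta\in[-\gamma,\gamma]^T}\Big\|\sum_t(\xi_t-\delta_t)x_t\Big\|_\infty\le C\sqrt N/\gamma .$$

Thus, for fixed $\gamma$, a small perturbation of random signs reaches the order of Spencer's (1985) discrepancy bound, for any number of vectors.

**Lemma 5 (Experts that nearly agree).** *Let $M<\infty$, and let members and observations lie in any given bounded interval. Suppose the coordinates of each $q_{t,m}$ differ by at most $\rho>0$. Then for every $T$ some strategy has regret at most $C\rho M\sqrt N$.*

**Lemma 6 (Coarsening).** *For $M\le\infty$ and every integer $M'\ge1$,*

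$$\mathcal R_T(N,M)\le\mathcal R_T(N,M')+T/(4M'^2).$$

**Lemma 7 (Hard instances).** *Let $M<\infty$ and $0<r\le\delta$. Let $Q_\theta=Q+\theta v$, $|\theta|\le\delta$, be quantile functions with values in $[0,1]$, with $\bar v=\int_0^1v\ne0$. Suppose that:*

1. *for $|\theta|\le r$, their laws $P_\theta$ satisfy the hypotheses of (F3) and are supported in one interval of length at most $h$;*
2. *there are $x^1,\dots,x^d\in[-\delta,\delta]^N$ such that the image of $\Theta$ under $w\mapsto(\langle w,x^j\rangle)_{j\le d}$ contains $[-r,r]^d$.*

*Then, for every positive integer $n\le T/d$,*

$$\mathcal R_T(N,M)\ge d\Big[\frac{\bar v^2}{h\mathcal I}\ln\Big(1+\frac{n\mathcal Ir^2}{\pi^2}\Big)-\frac{nh}{4M^2}\Big].$$

*Proof of Theorem 1.* **Upper bound.** First let $M$ be finite. For an integer $J\ge1$, consider the cells

$$\frac{k+(N-1)\Theta}{J(N-1)}\subseteq\Theta,\qquad k\in\mathbb Z_{\ge0}^N,\quad\sum_ik_i=(J-1)(N-1).$$

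They cover $\Theta$. Indeed, the integers $\lfloor J(N-1)w_i\rfloor$ sum to at least $(J-1)(N-1)$, so some admissible $k$ lies below them coordinatewise. The number of cells is $\binom{J(N-1)}{N-1}\le(eJ)^{N-1}$.

The vertices of a cell define $N$ new experts, whose quantile averages are exactly those with weights in the cell. These experts satisfy Lemma 5 with $\rho=1/J$. Run that strategy in every cell and aggregate by (F1). This gives

$$\mathcal R_T(N,M)\le\tfrac{N-1}2\ln(eJ)+CM\sqrt N/J,$$

where the first term can be dropped if $J=1$. Taking $J=\lceil M/\sqrt N\rceil$, we obtain for every $T$

$$\mathcal R_T(N,M)\le\tfrac{N-1}2\ln(1+M/\sqrt N)+C\min\{N,M\sqrt N\}.\tag{7}$$

This is the upper bound when $K=M$. Otherwise $K=\sqrt{T/N}\ge\sqrt N$. Apply Lemma 6 and (7) with $M'=\lceil K\rceil\le2K$. The extra terms are $O(N)$, as required.

**Lower bound in (1).** We may assume that $M$ is finite, since replacing $M=\infty$ by $\lceil K\rceil$ restricts the adversary and leaves $K$ unchanged.

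Let $d$ be the largest power of two with $2d\le N$, so that $d>N/4$. Let $\mathsf H$ be a $d\times d$ Hadamard matrix with rows $\mathsf H_j$. Put

$$\delta=\tfrac14,\qquad r=\delta/\sqrt d,\qquad x^j=\delta(\mathsf H_j,-\mathsf H_j,0,\dots,0).$$

For $\theta\in[-r,r]^d$, the solution of $\delta\mathsf Hu=\theta$ has $\|u\|_1\le\sqrt d\,\|u\|_2=\|\theta\|_2/\delta\le1$. Hence $u=w^+-w^-$ for some $(w^+,w^-,0)\in\Theta$, and condition 2 of Lemma 7 holds.

Suppose $K<10$. In round $j\le d$, let expert $i$ put all its members at $\frac12+x_i^j$. Let $y_j=\frac12\pm r$ with independent fair signs. Some quantile average has zero loss, while by (6) the learner loses at least $r/2$ per round in expectation. The regret is at least $\sqrt d/8\ge\sqrt N/16$. This suffices, because $N\ln(1+K/\sqrt N)\le10\sqrt N$.

Suppose $K\ge10$. Put $n=\lfloor K^2/100\rfloor\le T/d$ and $\sigma=r\sqrt{\min\{n,d\}}\in[r,\frac14]$. Let $P_\theta$ be the law of $\frac12+\theta+\sigma\omega$, where $\omega$ has density $\cos^2(\pi x/2)$ on $[-1,1]$. Lemma 7 applies with $\bar v=1$, $h=4\sigma$ and $\mathcal I=\pi^2/\sigma^2$. Writing $x=\sqrt{n/d}$, it gives

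$$\mathcal R_T\ge d\sigma\Big[\frac{\ln(1+\max\{1,x^2\})}{4\pi^2}-\frac1{100}\Big]\ge\frac d{400}\min\{1,x\}\ln(1+\max\{1,x^2\})\ge cd\ln(1+x).$$

Since $x\ge K/(10\sqrt N)$, the lower bound follows.

**The constant in (2).** We have $2\ln K=\ln\min\{T,M^2\}+O_N(1)$, so (1) gives the upper estimate.

For the lower estimate, fix $\epsilon\in(0,\frac14)$. Choose a smooth positive density $\psi$ on $[0,1]$ with variance $\nu\ge\frac14-\epsilon$. Let $\mu$ be its mean and $Q$ its quantile function, and put

$$u(z)=\frac1{\psi(z)}\int_z^1(x-\mu)\psi(x)\,dx.$$

The function $u$ is smooth and vanishes at $0$ and $1$. So $z\mapsto z+\theta u(z)$ is an increasing diffeomorphism of $[0,1]$ for small $|\theta|$, and $Q_\theta=Q+\theta\,u\circ Q$ is a quantile function. Its density $\psi_\theta$ is positive and jointly smooth, with

$$\partial_\theta\psi_\theta\big|_{\theta=0}=-(u\psi)'=(z-\mu)\psi.$$

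The Fisher information at $0$ is therefore $\nu$. By continuity it is at most $\mathcal I=(1+\epsilon)\nu$ on some interval $[-\delta,\delta]$. Also $\bar v=\int u\psi=\nu$.

Take $d=N-1$, $x^j=\delta(e_j-\mathbf 1/N)$ and $r=\delta/N^2$. Condition 2 holds with $w_j=1/N+\theta_j/\delta$ for $j<N$. Lemma 7 with $h=1$ and $n=\lfloor K^2\rfloor$ yields

$$\mathcal R_T\ge(N-1)\frac{1/4-\epsilon}{1+\epsilon}\,2\ln K-O_{N,\epsilon}(1).$$

Let $K\to\infty$ and then $\epsilon\to0$. □

*Proof of Corollary 2.* Split the ranges of $\kappa$ and $\beta$ into $J$ equal intervals each, and take products with the cells above. There are at most $e^{N-1}J^{N+1}$ products.

Expression (3) is affine in each of $w,\kappa,\beta$ separately. So every forecast in a product is a quantile average, with fixed weights, of its $4N$ corner forecasts. The corners are sorted ensembles in $[-S-1,S+2]$. Their $m$th members differ by at most $2S/J+S/J+2/J\le5S/J$.

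Apply Lemma 5 in each product and clip its forecasts to $[0,1]$, which cannot increase the CRPS. Aggregate by (F1) and take $J=\lceil M/\sqrt N\rceil$, as in (7). □

### A.3 Proofs of the auxiliary results

*Proof of Theorem 4.* Let $W$ be an $\mathcal F_T$-measurable maximizer, and put $Z_t=f_t(W)$. Define the predictable quantities

$$r_t=\mathbb E_{t-1}\big[\xi_tZ_t-\zeta_t|Z_t|\big],\qquad s_t=\gamma^{-1}\mathbb E_{t-1}[\xi_tZ_t]\,\mathbf 1\{r_t>0\}.$$

We must bound $\mathbb E\sum_tr_t$. Note that $s_t\ge0$ and $r_t\le\gamma s_t$. We will prove

$$\mathbb E\,\#\{t:s_t>s\}\le\frac{CN}{\gamma^2}\ln\Big(1+\frac1{s\sqrt N}\Big)\quad\text{for all }s>0,\tag{8}$$

and, for a universal constant $C_1$,

$$\mathbb E\sum_t\Big(r_t-\frac{C_1\gamma}{\sqrt N}\Big)_+\le\frac{C\sqrt N}\gamma.\tag{9}$$

These imply the theorem. Indeed, we may take $C_1\ge1$, and then

$$r_t\le C_1\gamma\min\{s_t,N^{-1/2}\}+(r_t-C_1\gamma/\sqrt N)_+ .$$

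The second term is handled by (9). For the first, (8) gives

$$\gamma\,\mathbb E\sum_t\min\{s_t,N^{-1/2}\}=\gamma\int_0^{N^{-1/2}}\mathbb E\,\#\{t:s_t>s\}\,ds\le\frac{C\sqrt N}\gamma\int_0^1\ln(1+1/u)\,du,$$

and the last integral is finite.

**Step 1: proof of (8).** Fix $s$, and put $\lambda=s\sqrt N$ and $\bar w=\mathbf 1/N$. Let $\omega$ be uniform on $\Theta$ and independent of $\mathcal F_T$. Set

$$X=W+\lambda(\omega-\bar w)\in\Theta':=(1+\lambda)\Theta-\lambda\bar w.$$

Extend $f_t$ affinely to $\Theta'$. Given $\mathcal F_T$, the variable $f_t(X)-Z_t$ has mean zero. By the covariance formula for the uniform law on the simplex, its variance is at most $\lambda^2/(4(N+1))\le s^2$.

On $\{s_t>s\}$ we have $r_t>0$, so $\mathbb E_{t-1}[\zeta_t|Z_t|]\le\gamma s_t$. Hence, on this event, $g=f_t/s_t$ satisfies

$$\mathbb E_{t-1}[\xi_tg(X)]=\gamma,\qquad\mathbb E_{t-1}[\zeta_t|g(X)|]\le2\gamma.\tag{10}$$

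We build $\mathcal F_t$-measurable log-concave densities $p_t$ on $\Theta'$, starting from the uniform density $p_0$. If $s_t\le s$, keep $p_t=p_{t-1}$. Otherwise let $\mu=\int|g|\,p_{t-1}$ and distinguish two predictable cases.

*Case $\mu\ge e^3c_0$.* Set $p_t\propto p_{t-1}e^{-\zeta_t|g|}$. By the small-ball bound in (F2),

$$\int e^{-|g|}p_{t-1}\le\int_0^\infty e^{-u}\,\frac{c_0u}\mu\,du\le e^{-3}.$$

Since $\zeta_t\in[0,1]$, Jensen's inequality bounds the normalizer of $p_t$ by $e^{-3\zeta_t}$. By (10),

$$\mathbb E_{t-1}\ln\frac{p_t(X)}{p_{t-1}(X)}\ge-2\gamma+3\gamma\ge\gamma^2.$$

*Case $\mu<e^3c_0$.* Put $D=e^3c_0^2$ and $\eta=\gamma/(2D^2)$, and set $p_t\propto p_{t-1}e^{\eta\xi_tg}$. By (F2), $\int e^{|g|/D}p_{t-1}\le2$. Since $\eta D\le1$, every real $x$ satisfies

$$\mathbb E_{t-1}e^{\eta\xi_tx}\le\cosh(\eta x)\le1+\eta^2D^2\big(\cosh(x/D)-1\big).$$

So the conditional mean of the normalizer is at most $1+\eta^2D^2$. Jensen's inequality and (10) give

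$$\mathbb E_{t-1}\ln\frac{p_t(X)}{p_{t-1}(X)}\ge\eta\gamma-\eta^2D^2=\frac{\gamma^2}{4D^2}.$$

Both updates preserve log-concavity. Summing over $t$,

$$c\gamma^2\,\mathbb E\,\#\{t:s_t>s\}\le\mathbb E\ln\frac{p_T(X)}{p_0(X)}.$$

Given $\mathcal F_T$, the point $X$ is uniform on a subset of $\Theta'$ of relative volume $(\lambda/(1+\lambda))^{N-1}$. Hence $\mathbb E[p_T(X)/p_0(X)\mid\mathcal F_T]\le(1+1/\lambda)^{N-1}$. Another application of Jensen's inequality proves (8).

**Step 2: proof of (9).** Put

$$k_0=\lceil\log_2\sqrt N\rceil,\qquad\epsilon_k=2^{-k},\qquad\nu_k=1+(k_0-k)_+,\qquad n_k=4^k\nu_k.$$

The sequence $\nu_k$ is nonincreasing and $n_k$ is increasing. Let $W_0=\bar w$. For $k\ge1$, given $\mathcal F_T$, let $W_k\in\Theta$ be the empirical distribution of $n_k$ independent draws from $W$. Hoeffding's inequality gives

$$\mathbb P\big(|f_t(W_k)-Z_t|>u\epsilon_k\mid\mathcal F_T\big)\le2e^{-2\nu_ku^2},\qquad u\ge1.\tag{11}$$

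For $k=0$ the left side is zero.

Let $I_{k,t}$ be the mutual information between $(W_{k-1},W_k)$ and $\mathcal F_t$, computed under the conditional law given $\mathcal F_{t-1}$. The pair takes at most $\binom{N+n_k}N^2$ values, so the chain rule gives

$$\mathbb E\sum_tI_{k,t}\le2\ln\binom{N+n_k}N.\tag{12}$$

Write $\xi_tz-\zeta_t|z|=(\xi_t-\zeta_t)z_++(-\xi_t-\zeta_t)(-z)_+$. We treat the first term. The second is identical after negating $\xi_t$ and $f_t$.

Fix $t$ and let $A=\xi_t-\zeta_t$, so that $|A|\le2$ and $\mathbb E_{t-1}A=-\gamma$. Define

$$B_k=(f_t(W_k)-3\epsilon_k)_+,\qquad D_k=B_k-B_{k-1}.$$

Then $B_k\to(Z_t)_+$ in $L^1$, and $B_0\ge0$ is predictable. Therefore

$$\mathbb E_{t-1}[A(Z_t)_+]\le\sum_{k\ge1}\mathbb E_{t-1}[AD_k].\tag{13}$$

The thresholds make $D_k$ nonnegative with high probability, so each increment benefits from the negative mean of $A$. To quantify this, fix $k$ and put

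$$\vartheta=\frac{\gamma D_k}{12\epsilon_k},\qquad\Lambda=\frac{|f_t(W_k)-f_t(W_{k-1})|}{3\epsilon_k}.$$

Given $\mathcal F_{t-1}$, the variable $\vartheta$ is a function of $(W_{k-1},W_k)$. Let $A'$ be a conditionally independent copy of $A$. The Donsker–Varadhan inequality and Hoeffding's lemma give

$$\mathbb E_{t-1}[A\vartheta]\le I_{k,t}+\ln\mathbb E_{t-1}e^{A'\vartheta}\le I_{k,t}+\ln\mathbb E_{t-1}e^{-\gamma\vartheta+2\vartheta^2}.\tag{14}$$

The increment $D_k$ lies between $0$ and $3\epsilon_k+f_t(W_k)-f_t(W_{k-1})$. If $\Lambda\le1$, then $0\le\vartheta\le\gamma/2$ and the last exponent is nonpositive. If $\Lambda>1$, then $|\vartheta|\le\gamma\Lambda/2$ and the exponent is at most $\gamma^2\Lambda^2$.

By (11), $\mathbb P(\Lambda>u\mid\mathcal F_{t-1})\le4e^{-2\nu_ku^2}$ for $u\ge1$. Since $\gamma\le1$, the last logarithm in (14) is at most

$$\mathbb E_{t-1}\big[(e^{\gamma^2\Lambda^2}-1)\mathbf 1\{\Lambda>1\}\big]\le\gamma^2\,\mathbb E_{t-1}\big[e^{\Lambda^2}\mathbf 1\{\Lambda>1\}\big]\le8\gamma^2e^{1-2\nu_k}.$$

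Multiply (14) by $12\epsilon_k/\gamma$, insert it into (13), and add the term for $(-z)_+$. We obtain

$$r_t\le\frac{24}\gamma\sum_{k\ge1}\epsilon_kI_{k,t}+C\gamma\sum_{k\ge1}\epsilon_ke^{-2\nu_k}.$$

The last sum is at most $C2^{-k_0}\le C/\sqrt N$. By (12), it remains to show that $\sum_k\epsilon_k\ln\binom{N+n_k}N\le C\sqrt N$. We use $N\le4^{k_0}<4N$.

- For $k=k_0-j$ with $j\ge0$, use $\ln\binom{N+n}N\le n\ln(e+eN/n)$. The $k$th term is at most $C\sqrt N\,2^{-j}(1+j)^2$.
- For $k=k_0+j$ with $j\ge1$, use $\ln\binom{N+n}N\le N\ln(e+en/N)$. The $k$th term is at most $C\sqrt N\,2^{-j}(1+j)$.

Both series converge, which proves (9) and the theorem. □

*Proof of Lemma 5.* **Duality.** Define values on histories by $\mathcal V_T=-\min_wL_T(w)$ and

$$\mathcal V_{t-1}=\sup_{q_t}\inf_F\sup_{y_t}\big[\mathrm{CRPS}(F,y_t)+\mathcal V_t\big],$$

where $q_t$ ranges over the admissible ensembles. These functions are Lipschitz in the history, so near-optimal moves can be chosen measurably. The minimax regret is $\mathcal V_0$.

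Replace $y_t$ by a finitely supported law $P$. The objective is linear in $P$. It is convex and continuous in $F$, which ranges over a compact convex subset of $L^2$ of the interval. Fan's (1953) minimax theorem therefore exchanges the infimum and supremum. By (6), the inner value is $\sup_P[H(P)+\mathbb E_P\mathcal V_t]$.

Choosing near-maximizers at each history, we see that it suffices to bound

$$\mathbb E\max_w\sum_t\big[H(P_t)-\mathrm{CRPS}(V_t^w,Y_t)\big].\tag{15}$$

Here $q_t$ and the finitely supported conditional law $P_t$ of $Y_t$ are functions of $Y_1,\dots,Y_{t-1}$. Realize $Y_t=Q_t(U_t)$, where $Q_t$ is the left-continuous quantile function of $P_t$ and the $U_t$ are independent uniforms on $(0,1)$.

**One round.** Drop the index $t$. Put $\gamma=1/(12M)$, $c_m=Q(\tau_m)$ and $c_m^\pm=Q(\tau_m\pm\gamma)$. The points $c_m^\pm$ form a sorted ensemble of size $2M$, whose levels in (5) are $\tau_m\pm3\gamma$. By (6),

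$$H(P)\le\frac1M\sum_m\mathbb E\big[\ell_{\tau_m-3\gamma}(c_m^-,Y)+\ell_{\tau_m+3\gamma}(c_m^+,Y)\big].$$

The map $z\mapsto\mathbb E\ell_\tau(z,Y)$ has derivative $P(z)-\tau$ almost everywhere, and $|P(z)-\tau_m|\le\gamma$ on $[c_m^-,c_m^+)$. So moving $c_m^\pm$ to $c_m$ raises its expected loss by at least $2\gamma|c_m^\pm-c_m|$. Since $\ell_\tau$ is affine in $\tau$,

$$H(P)\le\frac2M\sum_m\big[\mathbb E\ell_{\tau_m}(c_m,Y)-\gamma(c_m^+-c_m^-)\big].\tag{16}$$

Now fix $m$ and drop that index too. Define

$$\zeta=\tfrac12\mathbf 1\{\tau-\gamma<U\le\tau+\gamma\},\qquad\xi=\tau-\mathbf 1\{U\le\tau-\gamma\}-\zeta,$$

$$\Delta=(c^+-c)\mathbf 1\{\tau<U\le\tau+\gamma\}+(c-c^-)\mathbf 1\{\tau-\gamma<U\le\tau\}.$$

Then $|\xi|\le1$, $\mathbb E\xi=0$, $\mathbb E\zeta=\gamma$ and $\mathbb E\Delta=\gamma(c^+-c^-)$. We claim that, for every $z$,

$$\ell_\tau(c,Y)-\ell_\tau(z,Y)=\int_c^z(\tau-\mathbf 1\{Y\le u\})\,du\le\xi(z-c)-\zeta|z-c|+\Delta.\tag{17}$$

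For $z\ge c$, note that $\xi-\zeta=\tau-\mathbf 1\{U\le\tau+\gamma\}$. The claim is immediate if $U>\tau+\gamma$. Otherwise it follows from $\int_c^z\mathbf 1\{Y>u\}\,du\le(Y-c)_+\le\Delta$.

For $z<c$, note that $\xi+\zeta=\tau-\mathbf 1\{U\le\tau-\gamma\}$. The claim is immediate if $U\le\tau-\gamma$. Otherwise it follows from $\int_z^c\mathbf 1\{Y\le u\}\,du\le(c-Y)_+\le\Delta$.

**Summation.** Put $f_{t,m}(w)=\langle w,q_{t,m}\rangle-c_{t,m}$. By (5), (16) and (17), the $t$th summand of (15) is at most

$$\frac2M\sum_m\big[\xi_{t,m}f_{t,m}(w)-\zeta_{t,m}|f_{t,m}(w)|\big]$$

plus a mean-zero term that does not depend on $w$. Let $\mathcal F_t$ be generated by all $Y_s,\xi_{s,m},\zeta_{s,m}$ with $s\le t$. This $\sigma$-algebra is finite. Maximize separately for each $m$ and apply Theorem 4 to $f_{t,m}/\rho$. This bounds (15) by $C\rho\sqrt N/\gamma$, which is of order $\rho M\sqrt N$. □

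*Proof of Lemma 6.* Split $(0,1)$ into $M'$ equal intervals, and replace each expert's quantile function by its averages on them. This yields sorted $M'$-member ensembles, and it commutes with quantile averaging.

Let $Q$ be a quantile function with values in $[0,1]$. Let $I$ be one of the intervals, with midpoint $\tau_0$, and let $\bar Q_I$ be the average of $Q$ on $I$. We have $\ell_\tau(z,y)=\ell_{\tau_0}(z,y)-(\tau-\tau_0)(z-y)$. Jensen's inequality therefore gives

$$\int_I\ell_\tau(Q(\tau),y)\,d\tau\ge|I|\,\ell_{\tau_0}(\bar Q_I,y)-\frac{|I|^2}8\operatorname{osc}_IQ.$$

The oscillations sum to at most one. So coarsening raises each comparator's CRPS by at most $1/(4M'^2)$ per round. Running an $M'$-member strategy on the coarsened experts proves the lemma. □

*Proof of Lemma 7.* Draw $\theta_1,\dots,\theta_d$ independently from the prior in (F3), and play $d$ blocks of $n$ rounds. In block $j$, expert $i$ reports $(Q_{x_i^j}(\tau_m))_{m\le M}$, and the observations are independent with law $P_{\theta_j}$.

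By condition 2, a single $w\in\Theta$ has members $Q_{\theta_j}(\tau_m)$ in every block $j$. Its CDF is within $1/(2M)$ of $P_{\theta_j}$, and agrees with it outside the common supporting interval $E$. Hence $\|V_t^w-P_{\theta_j}\|^2\le h/(4M^2)$.

The mean of $P_\theta$ is affine in $\theta$ with slope $\bar v$, so $\int_EP_\theta=\int_EP_0-\theta\bar v$. Define an estimator $\hat\theta_t$ by $\int_E\hat F_t=\int_EP_0-\hat\theta_t\bar v$. By Cauchy–Schwarz,

$$\|\hat F_t-P_{\theta_j}\|^2\ge\bar v^2(\hat\theta_t-\theta_j)^2/h.$$

Earlier blocks are independent of $\theta_j$. By (6) and (F3), the expected regret against $w$ in block $j$ is at least

$$\frac{\bar v^2}h\sum_{i=0}^{n-1}\frac1{i\mathcal I+\pi^2/r^2}-\frac{nh}{4M^2}.$$

Bound the sum below by the corresponding integral over $[0,n]$, and add the $d$ blocks. □

## B Proof of Theorem 3

Algorithm 1 follows the perturbed leader (Kalai & Vempala, 2005), with the noise of Hardt & Talwar (2010). We use a monotonicity argument as in Suggala & Netrapalli (2020), and a bounded likelihood ratio as in Abernethy et al. (2019). The additional point is that the reward in (4) cancels the entire stability cost.

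*Proof.* Rescale to $[0,1]$. Put $\epsilon=1/(33M)$, and let $G$ have density $p(g)\propto e^{-\epsilon\|g\|_\infty}$. For continuous $L$ on $\Theta$, define

$$\Phi(L)=\mathbb E\min_w\big[L(w)-\langle G,w\rangle\big].$$

This functional is concave in $L$. The minimizer $w(g)$ is unique for almost every $g$, because the minimum is concave in $g$ and hence differentiable almost everywhere.

Fix $L$, a vector $q\in[0,1]^N$ and a $2$-Lipschitz function $\phi$. Put $Z(g)=\langle w(g),q\rangle$. Let $w'$ minimize $L(w)+\phi(\langle w,q\rangle)-\langle g,w\rangle$, and put $Z'=\langle w',q\rangle$. For almost every $g$,

$$Z(g-2q)\le Z'\le Z(g+2q).\tag{18}$$

To see this, suppose $Z'>Z^+:=Z(g+2q)$. Add the optimality inequality for $w'$ to the strict optimality inequality for $w(g+2q)$. This gives $2(Z'-Z^+)<\phi(Z^+)-\phi(Z')$, contradicting the Lipschitz bound. The other side is symmetric. Taking $\phi=0$ shows that $Z(g)$ lies in the same interval.

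Adding $\phi(\langle\cdot,q\rangle)$ changes the minimum by at least $\phi(Z')$. By (18),

$$\Phi\big(L+\phi(\langle\cdot,q\rangle)\big)-\Phi(L)\ge\mathbb E\phi(Z(G))-2\,\mathbb E\big[Z(G+2q)-Z(G-2q)\big].$$

The ratios $p(g\pm2q)/p(g)$ lie in $[e^{-2\epsilon},e^{2\epsilon}]$. So the last expectation satisfies

$$\int\big(Z(g)-\mathbb EZ(G)\big)\big(p(g-2q)-p(g+2q)\big)\,dg\le2\sinh(2\epsilon)\,\mathbb E|Z(G^1)-Z(G^2)|.$$

Our choice of $\epsilon$ gives $4\sinh(2\epsilon)\le1/(4M)$.

Apply this with $L=L_{t-1}$, $q=q_{t,m}$ and $\phi=2\ell_{\tau_m}(\cdot,y_t)$, and average over $m$. By (5) and the concavity of $\Phi$,

$$\Phi(L_t)-\Phi(L_{t-1})\ge\mathbb E\,\mathrm{CRPS}(V_t^{w_t^1},y_t)-\frac1{4M^2}\sum_m\mathbb E\,|\langle w_t^1-w_t^2,q_{t,m}\rangle|.$$

For sorted $M$-member ensembles $z,z'$ with CDFs $F,F'$,

$$\int(F-F')^2\ge\frac1M\int|F-F'|=\frac1{M^2}\sum_m|z_m-z'_m|.$$

Together with (4), this shows that $\mathbb E\,\mathrm{CRPS}(\hat F_t,y_t)\le\Phi(L_t)-\Phi(L_{t-1})$.

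Since $\mathbb EG=0$, we have $\Phi(L_T)\le\min_wL_T(w)$. Also $\|G\|_\infty$ is Gamma distributed with shape $N$ and rate $\epsilon$, so $-\Phi(0)\le\mathbb E\|G\|_\infty=N/\epsilon$. Summing over $t$ gives $\mathbb E\,\mathrm{Reg}_T\le33MN$. □
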